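\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\proof}{\par\noindent{\bf Proof: }}
\newcommand{\QED}{\quad$\blacksquare$\par\medskip}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bH}{\mathbb{H}}

\title{Hilbert Spaces from Ranked Cumulative Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of states with an orthogonality relation defines, for each state, a
nonmonotonic consequence operation in the manner of Engesser and Gabbay. When
this operation satisfies Loop, its theories are partially ordered by
preference. These orders characterize Hilbert spaces. Assume that singletons
are orthoclosed and that there are four mutually orthogonal states. Then the
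states are the rays of a real, complex or quaternionic Hilbert space iff every
operation satisfies Loop and, under every consistent background assumption
spanned by three orthogonal states, its order is ranked, dense and complete.
If there are infinitely many mutually orthogonal states, completeness may be
omitted. No probabilities or symmetries are assumed. Orthomodularity, the
covering law and irreducibility are derived. Sol\`er's theorem is not used,
and all finite dimensions from four on are included.
\end{abstract}

\section{Introduction}
Since Birkhoff and von Neumann~\cite{BvN}, quantum logic has tried to explain
by logical principles why quantum mechanics takes place in a Hilbert space.
The axioms of Piron~\cite{Piron} lead to a Hermitian space over some division
ring. To obtain $\bR$, $\bC$ or $\bH$ one usually adds probabilities, a
topology or, with Sol\`er's theorem~\cite{Soler}, symmetries of an
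infinite-dimensional space.

Engesser and Gabbay~\cite{EG} attached a nonmonotonic consequence relation to
each vector of a Hilbert space. Lehmann~\cite{Leh} proved that these relations
satisfy the rule Loop of~\cite{KLM}. He also showed that Loop provides a strict
partial order $<^{+}$ on theories, but made no use of this order and was
unsure where its study would lead.

This paper shows that it leads back to Hilbert space. We start from a set of
states and an orthogonality relation for which singletons are closed. This is
enough to define one consequence operation for each state. We require Loop. We
also require that $<^{+}$, computed under a consistent background assumption
spanned by three orthogonal states, be ranked in the sense of~\cite{LM}, dense
and complete. Provided there are four mutually orthogonal states, these
requirements hold exactly for the rays of Hilbert spaces over $\bR$, $\bC$ and
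$\bH$ (Theorem~\ref{the:main}). In infinite dimension completeness is not
needed. For a space that already satisfies Piron's axioms, it is enough to
examine the logic of a single state (Theorem~\ref{the:one}).

\subsection{Reflections on this paper}
Each requirement has its own task. Cumulativity gives orthomodularity. Density
gives the covering law and irreducibility. Loop and Rankedness place the
scalars inside $\bH$. Completeness, or infinite dimension, supplies the missing
real numbers.

The third step is the main one (Theorem~\ref{the:scalars}). It starts from an
arbitrary division ring with involution, of any characteristic and with no
order. Its idea is the following. Theories are represented by vectors, and $x$
and $-x$ must have the same rank. Rankedness then demands a chain of
preferences that goes half way around the origin with an arbitrarily small
increase in rank. All its steps are small, and it is finite. This is the source
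of the Archimedean property.

The result concerns the family of all the operations of a system, on its full
language. It does not address the question of~\cite{Leh} about a single
operation on an unstructured language. Nor does it choose among $\bR$, $\bC$
and $\bH$.

\section{The preference order}
\subsection{Definition}
We recall the notions of~\cite{Leh}. Let $\cL$ be a set and let
$\cC : 2^{\cL} \to 2^{\cL}$ satisfy $A \subseteq \cC(A)$ for all $A$. The
operation $\cC$ is a {\em C-logic} if it satisfies
\[
{\bf Cumulativity} \qquad
A \subseteq B \subseteq \cC(A) \ \Rightarrow \ \cC(A) = \cC(B),
\]
and an {\em L-logic} if it satisfies, for every $n$,
\[
{\bf Loop} \qquad
A_{i} \subseteq \cC(A_{i+1}) \mbox{ for all $i$ modulo $n$}
\ \Rightarrow \ \cC(A_{0}) = \cC(A_{1}).
\]
Taking $n=2$ shows that every L-logic is a C-logic. A set $A$ is
{\em consistent} if $\cC(A) \neq \cL$, and $T$ is a {\em theory} if
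$\cC(T) = T$. The inconsistent set $\cL$ counts as a theory. For theories,
$T \leq S$ means that $T = \cC(A)$ for some $A \subseteq S$: some assumptions
that hold in $S$ lead us to prefer $T$. We write $T < S$ if, moreover,
$T \neq S$.

\begin{definition}
Let $a \in \cL$. The relation $<_{a}^{+}$ is the transitive closure of the
restriction of $<$ to the theories that contain $a$. We call $a$ the
{\em background}.
\end{definition}
Thus all the theories in a chain are required to contain $a$.

\begin{lemma}[Lehmann]
\label{le:acyclic}
In an L-logic the relation $<$ has no cycles. Hence every $<_{a}^{+}$ is a
strict partial order.
\end{lemma}
\proof
If $T_{i} = \cC(A_{i})$ and $A_{i} \subseteq T_{i+1}$ for all $i$ modulo $n$,
Loop gives $T_{0} = T_{1}$.
\QED

\subsection{Properties}
We shall consider three properties of a strict partial order $\prec$. The first
two are
\[
{\bf Rankedness} \qquad
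x \prec z \ \Rightarrow \ \forall y \ (x \prec y \mbox{ or } y \prec z),
\]
\[
{\bf Density} \qquad
x \prec z \ \Rightarrow \ \exists y \ (x \prec y \prec z).
\]
Rankedness is the property that defines the models of rational consequence
in~\cite{LM}. For a ranked order, write $x \preceq z$ when $z \prec x$ fails.
This is a total preorder whose strict part is $\prec$. Its equivalence classes,
the {\em ranks}, are totally ordered. The third property applies to ranked
orders:
\[
{\bf Completeness} \quad
\mbox{every non-empty set of ranks has a least upper bound.}
\]

\section{Consequence operations of a state space}
\subsection{Definition}
For a relation $\perp$ on $X$ and $a \subseteq X$, let $a^{\perp}$ be the set of
elements orthogonal to all the elements of $a$. We often write $h$ for $\{h\}$.

\begin{definition}
A {\em state space} is a set $X$ with a symmetric irreflexive relation $\perp$
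such that $h^{\perp\perp} = \{h\}$ for every $h \in X$. A {\em proposition} is
a set $a \subseteq X$ such that $a = a^{\perp\perp}$.
\end{definition}
State spaces are also called point-closed orthosets~\cite{LV}. From now on $\cL$
is the set of all propositions. It is a complete atomistic ortholattice. Its
atoms are the singletons, its meet is intersection and its join is
$a \vee b = (a^{\perp} \cap b^{\perp})^{\perp}$. A {\em triad} is the join of
three mutually orthogonal states.

\begin{definition}
\label{def:Ch}
For $h \in X$ and $a \in \cL$ let
$h \cdot a = a \cap (a \cap h^{\perp})^{\perp}$. For $A \subseteq \cL$ let
$A^{*}$ be the intersection of the members of $A$, with $\emptyset^{*} = X$.
The operation $\cC_{h}$ is defined by
\[
b \in \cC_{h}(A) \ \mbox{ iff } \ h \cdot A^{*} \subseteq b.
\]
\end{definition}
On learning $a$, one keeps the states of $a$ that are orthogonal to everything
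in $a$ that $h$ excludes. This is the Sasaki projection of $h$ on $a$. In a
Hilbert space, $\cC_{h}$ is the operation of~\cite{EG,Leh}, as we shall see in
Section~\ref{sec:herm}.

\subsection{Properties}
Assume $\cC_{h}$ is a C-logic. Cumulativity, applied to
$\{a\} \subseteq \{a,b\}$, gives
\begin{equation}
\label{eq:cum}
h \cdot a \subseteq b \subseteq a \ \Rightarrow \ h \cdot b = h \cdot a.
\end{equation}
The theories are the sets $\{b \mid t \subseteq b\}$ with $t$ of the form
$h \cdot a$. We identify such a theory with $t$. The inconsistent theory is then
$\emptyset$, and the theories in the background $a$ are those with
$t \subseteq a$.

\begin{lemma}
\label{le:theories}
Let $\cC_{h}$ be a C-logic. A proposition $t$ is a theory iff
$t \cap h^{\perp} = \emptyset$. For theories $t$ and $s$, we have $t \leq s$ iff
$h \cdot (t \vee s) = t$.
\end{lemma}
\proof
A state of $(h \cdot a) \cap h^{\perp}$ would be orthogonal to itself.
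Conversely, $t \cap h^{\perp} = \emptyset$ gives $h \cdot t = t$. Next,
$t \leq s$ means that $t = h \cdot a$ for some $a \supseteq s$.
By~(\ref{eq:cum}), such an $a$ may be replaced by $t \vee s$.
\QED
In particular, every consistent theory precedes $\emptyset$, and $\emptyset$
precedes no other theory.

\begin{lemma}
\label{le:om}
If every $\cC_{h}$ is a C-logic, then $\cL$ is orthomodular.
\end{lemma}
\proof
We must show that $b \subseteq a$ and $a \cap b^{\perp} = \emptyset$ imply
$a = b$. Let $h \in a$. Then
$h \cdot b^{\perp} = b^{\perp} \cap (b \vee h) \subseteq b^{\perp} \cap a
= \emptyset$. By~(\ref{eq:cum}), $h \cdot p = \emptyset$ for every state
$p \in b^{\perp}$. But $h \cdot p = \{p\}$ whenever $p \not\perp h$. So
$h \in b^{\perp\perp} = b$.
\QED
We shall use two standard consequences of orthomodularity. If $c \subseteq a$,
then
\begin{equation}
\label{eq:om}
a = c \vee (a \cap c^{\perp}) \quad \mbox{and} \quad
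c = a \cap (a \cap c^{\perp})^{\perp}.
\end{equation}
If $r \in s^{\perp}$, then $(s \vee r) \cap s^{\perp} = \{r\}$. Therefore
$s \vee r$ {\em covers} $s$: no proposition lies strictly between them.

In the next two lemmas, assume that every $\cC_{h}$ is an L-logic and that its
order $<_{a}^{+}$ is dense for every triad $a$ consistent for $\cC_{h}$.

\begin{lemma}
\label{le:cover}
Every consistent theory is a single state. Consequently $\cL$ satisfies the
covering law: if $p \notin b$, then $b \vee p$ covers $b$.
\end{lemma}
\proof
Suppose a theory of $\cC_{h}$ contains two states. By~(\ref{eq:om}) it contains
two orthogonal states. Let $s$ be their join. Then
$s \cap h^{\perp} = \emptyset$, so $s$ is a theory. Also $h \notin s$, since
otherwise~(\ref{eq:om}) would give $s = \{h\}$. Hence some $r \in s^{\perp}$ is
not orthogonal to $h$.

Consider the triad $a = s \vee r$ and put $g = h \cdot a$. By~(\ref{eq:cum}),
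$g = \emptyset$ would imply $h \cdot s = \emptyset$, so $a$ is consistent.
By~(\ref{eq:om}), $a \cap g^{\perp} = a \cap h^{\perp}$. This set does not
contain $r$, so $g \neq s$. Thus $g < s$.

Let $u \subseteq a$ be a theory. If $u < s$, then $u \vee s \neq s$ by
Lemma~\ref{le:theories}. So $u \vee s = a$ and $u = g$. If $u \leq g$, then
$u = h \cdot (u \vee g) = g$ by~(\ref{eq:cum}). Therefore $g$ is the only theory
below $s$ for $<_{a}^{+}$. This contradicts Density.

Finally, let $p \notin b$. By~(\ref{eq:om}),
$b \vee p = b \vee (p \cdot b^{\perp})$. So $p \cdot b^{\perp}$ is not empty. It
is a single state orthogonal to $b$, and $b \vee p$ covers $b$.
\QED

\begin{lemma}
\label{le:irred}
The lattice $\cL$ is irreducible.
\end{lemma}
\proof
Otherwise $X = c \cup c^{\perp}$ for two non-empty propositions $c$ and
$c^{\perp}$. We use the lemma only when $X$ has four mutually orthogonal states,
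and we assume this here as part of its hypothesis. One of the two parts, say
$c$, then contains two orthogonal states $p_{1}$ and $p_{2}$. Take
$h \in c^{\perp}$ and $a = h \vee p_{1} \vee p_{2}$. We have
$a \cap c^{\perp} \subseteq a \cap (p_{1} \vee p_{2})^{\perp} = \{h\}$. So every
other state of $a$ is orthogonal to $h$. By Lemma~\ref{le:theories}, the only
theories of $\cC_{h}$ in the background $a$ are $h < \emptyset$. Since
$h \cdot a = h$, the triad $a$ is consistent, and Density fails.
\QED

\subsection{Hermitian spaces}
\label{sec:herm}
A {\em Hermitian space} is a left vector space $E$ over a division ring $K$ with
involution $*$, together with a biadditive form such that
\[
\langle \alpha x , \beta y \rangle = \alpha \langle x , y \rangle \beta^{*},
\qquad \langle y , x \rangle = \langle x , y \rangle^{*},
\qquad \langle x , x \rangle \neq 0 \mbox{ for } x \neq 0.
\]
We write $q(x) = \langle x , x \rangle$. {\em Rays} and {\em planes} are
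subspaces of dimension one and two. The rays form a state space, whose
propositions correspond to the subspaces $M = M^{\perp\perp}$. The space $E$ is
{\em orthomodular} if $E = M + M^{\perp}$ for every such $M$. Every
finite-dimensional subspace $M$ satisfies both equalities. The projection of $z$
on a ray $Ku$ is $\langle z , u \rangle q(u)^{-1} u$.

Given $e \neq 0$, one may replace the form by $\langle x , y \rangle q(e)^{-1}$
and the involution by $\alpha \mapsto q(e) \alpha^{*} q(e)^{-1}$. This
{\em scaling} preserves orthogonality and makes $q(e) = 1$.

We shall use the classical coordinatization theorem
(\cite[Theorem 34.5]{MM}; see also~\cite[Theorem 3.12]{LV}). It states that a
complete, atomistic, irreducible orthomodular lattice of height at least four
that satisfies the covering law is isomorphic to the ortholattice of
propositions of an orthomodular space.

Let $E$ be orthomodular, and let $h$ denote both a non-zero vector and its ray.
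If $h = h_{1} + h_{2}$ with $h_{1} \in a$ and $h_{2} \in a^{\perp}$, then
$a \cap h^{\perp} = a \cap h_{1}^{\perp}$, so $h \cdot a = K h_{1}$. Thus
$b \in \cC_{h}(A)$ iff the projection of $h$ on $A^{*}$ lies in $b$. It follows
that $\cC_{h}$ is a C-logic.

\begin{definition}
For vectors of a Hermitian space $W$, write $x \to z$ if $z \neq x$ and
$z - x \perp x$. Let $\prec$ be the transitive closure of $\to$. For a plane
$P$, let $\prec_{P}$ be the transitive closure of the restriction of $\to$
to~$P$.
\end{definition}

\begin{lemma}
\label{le:chart}
Let $E$ be orthomodular and $W = h^{\perp}$. The map
$x \mapsto t_{x} = K(h+x)$ is a bijection from $W$ onto the consistent theories
of $\cC_{h}$, and $t_{x} < t_{z}$ iff $x \to z$. For a plane $P \subseteq W$,
the proposition $a = Kh + P$ is a triad, and on consistent theories $<_{a}^{+}$
corresponds to $\prec_{P}$.
\end{lemma}
\proof
The consistent theories are the rays not orthogonal to $h$. Each contains
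exactly one vector of $h + W$. Let $z \neq x$. The plane $t_{x} \vee t_{z}$
meets $h^{\perp}$ in $K(z-x)$. So $h \cdot (t_{x} \vee t_{z}) = t_{x}$ iff
$h + x \perp z - x$, that is, iff $x \perp z - x$. Finally,
$t_{x} \subseteq Kh + P$ iff $x \in P$.
\QED

\subsection{Soundness}
The real case of the next theorem is essentially Piron's geometric
lemma~\cite{Piron}. The chart of Lemma~\ref{le:chart} and the spiral used below
come from its proof in~\cite{CKM}.

\begin{theorem}
\label{the:sound}
In a Hilbert space over $\bR$, $\bC$ or $\bH$, every $\cC_{h}$ is an L-logic. If
$a$ is consistent and has dimension at least three, then $<_{a}^{+}$ is ranked,
dense and complete. For consistent theories $t , s \subseteq a$, we then have
$t <_{a}^{+} s$ iff the transition probability from $h$ to $t$ is larger than
that from $h$ to $s$.
\end{theorem}
\proof
Loop is proved as in~\cite[Theorem 9]{Leh}. If
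$A_{i} \subseteq \cC_{h}(A_{i+1})$, the point of $A_{i+1}^{*}$ nearest to $h$
lies in $A_{i}^{*}$. Around a loop all the distances are therefore equal, and so
are the nearest points.

Projecting on a subspace of $a$ may be done by first projecting on $a$. So we
may assume that $a$ is the whole space and that $\|h\| = 1$. This multiplies the
transition probabilities by a positive constant. The space $W = h^{\perp}$ has
dimension at least two, and the probability of $t_{x}$ is $1/(1+\|x\|^{2})$. It
is enough to show that $x \prec z$ iff $\|x\| < \|z\|$. The ranks then form the
interval $[0,\infty]$, with the inconsistent theory at $\infty$.

Every step increases the norm, and $0 \to z$ for all $z \neq 0$. Assume
$0 < \|x\| < \|z\|$, and suppose first that $\langle x , z \rangle$ is real.
Then $x$ and $z$ lie in the real span of two orthonormal vectors. Let $\theta$
be their angle in this Euclidean plane. For $n \geq 3$, take $n$ steps, each
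turning by $\theta/n$ (no steps if $\theta = 0$). They lead from $x$ to a
positive multiple $u$ of $z$, of norm $\|x\| / \cos^{n}(\theta/n)$. For large
$n$ we have $\|u\| < \|z\|$, so $z = (1+s^{2})u$ with $s > 0$. Take $y \perp u$
with $\|y\| = s\|u\|$. Then $u \to u + y \to z$.

In general, let $k$ be the real dimension of the scalars. A plane containing $x$
and $z$ has real dimension $2k$. Asking that $\langle x , y \rangle$ and
$\langle y , z \rangle$ be real imposes $2k-2$ real linear conditions on $y$. So
there is such a $y$ with $\|x\| < \|y\| < \|z\|$, and $x \prec y \prec z$.
\QED

\section{The scalars}
This section proves a converse of Piron's lemma.

\begin{theorem}
\label{the:scalars}
Let $W$ be a Hermitian space over $K$ of dimension at least three. Assume that
$\prec$ is irreflexive and that $\prec_{P}$ is ranked for every plane $P$. Then,
after scaling, $K$ may be identified with a dense division subring of $\bR$,
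$\bC$ or $\bH$ in such a way that $*$ is the usual conjugation, $q(x) > 0$ for
$x \neq 0$, and
\[
x \prec z \ \mbox{ iff } \ q(x) < q(z).
\]
\end{theorem}
The hypotheses of Theorem~\ref{the:scalars} are in force throughout the section.

\subsection{Properties of the order}
For $x \neq 0$ let $x^{\circ} = q(x)^{-1} x$. We call this map {\em inversion}.
One checks that $q(x^{\circ}) = q(x)^{-1}$, that $x^{\circ\circ} = x$, and that
$(\alpha x)^{\circ} = (\alpha^{*})^{-1} x^{\circ}$ for $\alpha \neq 0$.

\begin{lemma}
\label{le:basic}
\begin{enumerate}
\item Multiplication by a non-zero scalar preserves $\to$.
\item If $x \to z$ and $x \neq 0$, then $z \neq 0$ and $z^{\circ} \to x^{\circ}$.
\item If $x \to z$ and $c \perp x , z$, then $x + c \to z + c$.
\item If $p$ is the projection of $z$ on a ray, then $p = z$ or $p \to z$.
\item If a plane $P$ contains a vector $y \neq 0$ and a ray $\ell$, there are
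non-zero $u , v \in \ell$ such that $u \prec_{P} y \prec_{P} v$.
\end{enumerate}
\end{lemma}
\proof
Parts 1, 3 and 4 follow from the definition. In part 2 we have
$\langle x , z \rangle = q(x)$, so $z \neq 0$ and
$\langle x^{\circ} , z^{\circ} \rangle = q(z)^{-1} = q(z^{\circ})$.

For part 5, if $y$ is neither in $\ell$ nor orthogonal to it, let $u$ be its
projection on $\ell$. Otherwise take a non-zero $w \in P$ orthogonal to $y$, so
that $\ell$ is $Ky$ or $Kw$. Project $y$ first on $K(y+w)$ and then on $\ell$.
Each projection is non-zero and changes the ray. This gives $u$. To get $v$,
apply the result to $y^{\circ}$ and invert.
\QED

\begin{lemma}
\label{le:ranked}
Assume $x \prec z$.
\begin{enumerate}
\item Every ray $\ell \perp x$ contains some $y \neq 0$ with $x + y \prec z$.
\item If a plane $P$ contains $x$ and $z$, then $x \prec_{P} z$.
\item For every $w \in W$, $x \prec w$ or $w \prec z$.
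\end{enumerate}
\end{lemma}
\proof
Let $x \to x + y_{0}$ be the first step of a chain from $x$ to $z$. Take a plane
$Q \subseteq x^{\perp}$ that contains $y_{0}$ and $\ell$, and a non-zero
$y \in \ell$ with $y \prec_{Q} y_{0}$. Adding $x$ to this chain gives
$x + y \prec x + y_{0}$. This proves part 1.

Now let $P$ be any plane containing $x$. By part 1 there is some $y \in P$ with
$x \to x + y \prec z$. For $w \in P$, Rankedness gives $x \prec_{P} w$ or
$w \prec_{P} x + y$. In the second case $w \prec z$. This proves part 3. For
$w = z$ the second case is impossible, which proves part 2.
\QED
So $\prec$ is a ranked order on all of $W$, and we may use the total preorder
$\preceq$. Multiplication by a scalar preserves $\preceq$, and inversion reverses
it. The vectors $x$ and $-x$ have the same rank, since each of $x \prec -x$ and
$-x \prec x$ implies the other. By Lemma~\ref{le:basic}, every ray contains
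non-zero vectors below and above any given non-zero vector. These facts will be
used without mention.

\begin{lemma}[Independence]
\label{le:indep}
If $c \perp x , z$, then $x \preceq z$ iff $x + c \preceq z + c$.
\end{lemma}
\proof
We prove the equivalent statement for $\prec$. If $x \prec z$, then by
Lemma~\ref{le:ranked} there is a chain from $x$ to $z$ inside a plane orthogonal
to $c$. Adding $c$ gives $x + c \prec z + c$.

Conversely, assume $x + c \prec z + c$. Since $\dim W \geq 3$,
Lemma~\ref{le:ranked} gives a non-zero $y \perp x , c$ with
$x + y + c \prec z + c$. If $x \prec z$ fails, then $z \preceq x \prec x + y$. The
first part gives $z + c \prec x + y + c$, a contradiction.
\QED

\begin{lemma}
\label{le:d}
Let $e$ and $f$ be non-zero and orthogonal, and let $d = q(f) q(e)^{-1}$. Then
$1 + d \neq 0$ and:
\begin{enumerate}
\item $e \to e + f \to (1+d)e$;
\item if $\alpha , \beta \in K$ and $\gamma = (\alpha + \beta d)(1+d)^{-1}$, then
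$\gamma e \preceq \gamma (e+f) \preceq \alpha e + \beta f$;
\item if $f \preceq e$, then $de \preceq f$.
\end{enumerate}
\end{lemma}
\proof
We have $(1+d) q(e) = q(e+f) \neq 0$. Part 1 follows from
$\langle de - f , e + f \rangle = 0$. In part 2, $\gamma(e+f)$ is the projection
of $\alpha e + \beta f$ on $K(e+f)$, and $\gamma e$ is the projection of
$\gamma(e+f)$ on $Ke$. For part 3, multiply $e^{\circ} \preceq f^{\circ}$ by
$q(f)$.
\QED

\begin{lemma}
\label{le:char}
The characteristic of $K$ is not $2$.
\end{lemma}
\proof
Take $e$, $f$ and $d$ as above with $f \preceq e$. Then
$df \preceq de \preceq f$, so $e + df \preceq e + f$ by Independence. In
characteristic $2$ we have $(1+d^{2})(1+d)^{-1} = 1 + d$. Lemma~\ref{le:d}, with
$\alpha = 1$ and $\beta = d$, then gives the contradiction
\[
(1+d)(e+f) \preceq e + df \preceq e + f \prec (1+d)e \preceq (1+d)(e+f).
\]
\QED

\subsection{An induction principle}
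\begin{lemma}
\label{le:small}
Let $P$ be a plane and $y \neq 0$. Every vector of $P$ is a finite sum of vectors
of $P$ that are $\preceq y$.
\end{lemma}
\proof
By Lemma~\ref{le:char} it is enough to treat $2x$, for a non-zero $x \in P$.
Choose non-zero vectors $c \perp P$ and $w \in P \cap x^{\perp}$ with
$w \preceq c \preceq y$. Since $-x \preceq x \prec x + w$, Lemma~\ref{le:ranked}
provides a chain inside $P$:
\[
-x = x_{0} \to x_{1} \to \cdots \to x_{n} = x + w.
\]
Put $y_{i} = x_{i+1} - x_{i}$. We have $x \preceq x_{i}$. Using Independence
twice,
\[
x_{i} + y_{i} \preceq x + w \preceq x + c \preceq x_{i} + c.
\]
Since $x_{i} \perp y_{i} , c$, Independence gives $y_{i} \preceq c \preceq y$.
Finally, $2x = y_{0} + \cdots + y_{n-1} - w$.
\QED
The sums in Lemma~\ref{le:small} are not orthogonal. The next lemma shows that
orthogonal sums are enough to exceed every vector.

\begin{definition}
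An {\em ideal} of a plane $P$ is a set $I \subseteq P$ such that:
\begin{itemize}
\item if $z \in I$, $x \in P$ and $x \preceq z$, then $x \in I$;
\item if $x , y \in I$ and $x \perp y$, then $x + y \in I$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{le:ideal}
An ideal of $P$ that contains a non-zero vector is equal to $P$.
\end{lemma}
\proof
We may assume that $I$ is the least ideal containing some $e \neq 0$. Let
$O = \{\alpha \in K \mid \alpha e \in I\}$. For $\alpha \neq 0$, the set
$\alpha I$ is the least ideal containing $\alpha e$. Hence
$\alpha I \subseteq I$ for every $\alpha \in O$, and $O$ is closed under
multiplication.

Choose a non-zero $f \in P$ with $f \perp e$ and $f \preceq e$, and let $d$ be as
in Lemma~\ref{le:d}. The vectors $f$, $-f$ and $de$ are in $I$. So are $e + f$
and $de - f$, and so is their orthogonal sum $(1+d)e$. Thus $1 + d \in O$.

If $\alpha , \beta \in O$, then $\alpha e + \beta f \in I$. By Lemma~\ref{le:d},
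$(\alpha + \beta d)(1+d)^{-1} \in O$. Multiplying by $1 + d$ on the right gives
\begin{equation}
\label{eq:O}
\alpha , \beta \in O \ \Rightarrow \ \alpha + \beta d \in O.
\end{equation}
Let $\xi \in K$. By Lemma~\ref{le:small}, $\xi e$ is a sum of vectors
$\preceq e$. Projecting them on $Ke$ expresses $\xi$ as a sum of elements of $O$.
Starting from $0 \in O$, repeated use of~(\ref{eq:O}) gives $\xi d \in O$. Since
$\xi$ is arbitrary, $O = K$. Every vector is below some vector of $Ke$, so
$I = P$.
\QED

\subsection{The absolute value}
A scalar $\alpha$ is {\em expanding} if $x \prec \alpha x$ for some $x$. Both
$\alpha$ and $x$ are then non-zero. Since $K$ need not be commutative, it is not
clear that $\alpha$ expands any other vector, even on the same ray.

\begin{lemma}
\label{le:expand}
Let $\alpha$ be expanding. Then $\alpha^{*}$ is expanding. For all non-zero $y$
and $z$ there is some $n \geq 1$ with $z \prec \alpha^{n} y$. In particular,
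$y \prec \alpha y$ for every $y \neq 0$.
\end{lemma}
\proof
Assume $x \prec \alpha x$. Inverting and multiplying by $\alpha^{*}$ gives
$x^{\circ} \prec \alpha^{*} x^{\circ}$. So $\alpha^{*}$ is expanding. Below, $n$,
$k$ and $m$ range over the non-negative integers.

First, for every $w$ the sequence $\alpha^{-n} w$ is bounded above. To see this,
let $P$ be a plane containing $x$ and $w$. Let $I$ be the set of those $v \in P$
for which $\alpha^{-n} v$ is bounded above. It is closed downwards and contains
$x$. Let $v , v' \in I$ be orthogonal. Choose a bound $b \in P$ for
$\alpha^{-n} v$ and a bound $c \perp P$ for $\alpha^{-n} v'$. By Independence,
\[
\alpha^{-n} v + \alpha^{-n} v' \preceq \alpha^{-n} v + c \preceq b + c.
\]
So $I$ is an ideal, and $w \in I$ by Lemma~\ref{le:ideal}.

Secondly, apply this to $\alpha^{*}$ and $w^{\circ}$, and invert. For every
$w \neq 0$ we find some $w_{0} \neq 0$ such that $w_{0} \preceq \alpha^{n} w$ for
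all $n$.

Thirdly, every vector is $\preceq \alpha^{k} x$ for some $k$. To see this, let
$Q$ be a plane orthogonal to $x$ and let
\[
J = \{ v \in Q \mid \forall n \ \exists k \ \
\alpha^{n} x + v \preceq \alpha^{k} x \}.
\]
By Independence, $J$ is closed downwards. If $v , v' \in J$ are orthogonal, then
for every $n$ there are $k$ and $m$ with
\[
\alpha^{n} x + v + v' \preceq \alpha^{k} x + v' \preceq \alpha^{m} x.
\]
So $J$ is an ideal. By Lemma~\ref{le:ranked} there is a non-zero $w \in Q$ with
$x + w \prec \alpha x$. Take $w_{0}$ as in the second step. We may choose it in
$Q$. Then
\[
\alpha^{n} x + w_{0} \preceq \alpha^{n} x + \alpha^{n} w \prec \alpha^{n+1} x.
\]
Hence $w_{0} \in J$, and $J = Q$ by Lemma~\ref{le:ideal}. Every vector is below
some $v \in Q$, and $v \preceq x + v \preceq \alpha^{k} x$ for some $k$.

Finally, let $y$ and $z$ be non-zero. The third step, applied to $\alpha^{*}$ and
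$x^{\circ}$, gives $y^{\circ} \preceq (\alpha^{*})^{m} x^{\circ}$ for some $m$.
By inversion, $\alpha^{-m} x \preceq y$. So, for some $k$,
\[
z \preceq \alpha^{k} x \prec \alpha^{k+1} x \preceq \alpha^{k+m+1} y.
\]
Taking $z = y$ shows that $\alpha y \preceq y$ is impossible.
\QED

We now use H\"older's theorem: every Archimedean totally ordered group embeds, as
an ordered group, in the multiplicative group of positive
reals~\cite[Chapter IV]{Fuchs}.

\begin{lemma}
\label{le:abs}
There is a multiplicative map $| \cdot | : K \to [0,\infty)$, vanishing only at
$0$, such that for every $x \neq 0$,
\[
\alpha x \preceq \beta x \ \mbox{ iff } \ |\alpha| \leq |\beta|.
\]
The numbers $|1 + \gamma|$, for $|\gamma| \leq 1$, are bounded. The map is not
ultrametric: $|\alpha + \beta| > \max(|\alpha| , |\beta|)$ for some $\alpha$ and
$\beta$.
\end{lemma}
\proof
Let $\alpha$ and $\beta$ be non-zero. By Lemma~\ref{le:expand},
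$\beta x \prec \alpha x$ iff $\beta^{-1} \alpha$ is expanding. So the total
preorder on $K^{\times}$ defined by $\alpha x \preceq \beta x$ does not depend on
$x \neq 0$. It is therefore invariant under right multiplication. It is invariant
under left multiplication by Lemma~\ref{le:basic}. The class of $1$ is thus a
normal subgroup, and the quotient is a totally ordered group. This group is
Archimedean by Lemma~\ref{le:expand}. H\"older's theorem gives $| \cdot |$ on
$K^{\times}$, and we put $|0| = 0$.

Take $e$, $f$ and $d$ as in Lemma~\ref{le:d}, with $f \preceq e$. Let
$|\gamma| \leq 1$. Then $de \preceq e$ and $\gamma f \preceq f$. By
Lemma~\ref{le:d} and Independence,
\[
(d + \gamma d)(1+d)^{-1}(e+f) \preceq de + \gamma f \preceq e + \gamma f
\preceq e + f.
\]
Hence $|1 + \gamma| \leq |1+d| / |d|$.

Lastly, $|1+d| > 1$ by Lemma~\ref{le:d}. By Lemma~\ref{le:small}, $(1+d)e$ is a
sum of vectors $\preceq e$. Projecting them on $Ke$ expresses $1 + d$ as a sum of
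scalars $\beta$ with $|\beta| \leq 1$. So the map is not ultrametric.
\QED

We shall also use Ostrowski's theorem in its form for division
rings~\cite[Chapter VI, \S 6]{Bour}. Let $| \cdot |$ be a multiplicative map from
a division ring to $[0,\infty)$ that vanishes only at $0$, is not ultrametric,
and for which $|1+\gamma|$ is bounded on $|\gamma| \leq 1$. Then the ring embeds
densely in $\bR$, $\bC$ or $\bH$, and $| \cdot |$ is a positive power of the
usual modulus.

We can now prove Theorem~\ref{the:scalars}.
\proof
Scale the form so that $q(e) = 1$ for some $e$. The preceding lemmas apply to the
scaled form. By Lemma~\ref{le:abs} and Ostrowski's theorem, $K$ is dense in some
$D \in \{\bR , \bC , \bH\}$. Replacing $| \cdot |$ by a power, we may assume that
it is the usual modulus.

By Lemma~\ref{le:expand}, $|\alpha| > 1$ iff $|\alpha^{*}| > 1$. Applying this to
the rational multiples of $\alpha$ gives $|\alpha^{*}| = |\alpha|$. So $*$
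extends by continuity to an involution of $D$ that fixes $\bR$.

Let $w \perp e$ be non-zero and let $\delta = q(w)$. For $\alpha \in K^{\times}$,
part 1 of Lemma~\ref{le:d} with $f = \alpha w$ gives
$|1 + \alpha \delta \alpha^{*}| > 1$. By continuity,
\begin{equation}
\label{eq:pos}
|1 + \alpha \delta \alpha^{*}| \geq 1 \quad \mbox{for all } \alpha \in D.
\end{equation}
Let $F$ be a commutative subfield of $D$ that contains $\bR$ and $\delta$ and is
fixed pointwise by $*$. By~(\ref{eq:pos}), $-\delta^{-1}$ is not a square in $F$.
So $F$ is not isomorphic to $\bC$. Hence $F = \bR$ and $\delta > 0$. Taking
$F = \bR(\delta)$ shows that $\delta$ is a positive real. Then, taking
$F = \bR(\sigma)$ shows that every $\sigma = \sigma^{*}$ in $D$ is real.

For $\alpha \notin \bR$, the equation
$\alpha^{2} - (\alpha + \alpha^{*}) \alpha + \alpha^{*} \alpha = 0$ therefore has
real coefficients. It is the minimal equation of $\alpha$, so
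$\alpha + \alpha^{*}$ is twice the real part of $\alpha$. Thus $*$ is the usual
conjugation. Since $q(\alpha e + w) = |\alpha|^{2} + q(w)$ for $w \perp e$, the
form is positive definite.

It follows that $x \prec z$ implies $q(x) < q(z)$. Conversely, assume
$q(x) < q(z)$. Choose positive rationals $r$ and $s$ with
$q(x) < r^{2} < s^{2} < q(z)$. Then $x \preceq re$ and $se \preceq z$ by the
implication just proved, and $re \prec se$ by Lemma~\ref{le:abs}.
\QED

\section{Representation}
\subsection{A single state}
Recall the theorem of Amemiya and Araki: an orthomodular inner product space over
$\bR$, $\bC$ or $\bH$ is complete (\cite{AA}; see
also~\cite[Theorem 34.9]{MM} and~\cite[Section 1]{Holland}).

\begin{theorem}
\label{the:one}
Let $E$ be an orthomodular space of dimension at least four. Assume that, for one
state $h$, the operation $\cC_{h}$ is an L-logic and $<_{a}^{+}$ is ranked for
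every triad $a$ that contains $h$. Assume also that $E$ is infinite-dimensional
or that one of these orders is complete. Then $E$ is, after scaling, a Hilbert
space over $\bR$, $\bC$ or $\bH$.
\end{theorem}
\proof
By Lemmas~\ref{le:acyclic} and~\ref{le:chart}, Theorem~\ref{the:scalars} applies
to $W = h^{\perp}$. So, after scaling, $K$ is dense in some
$D \in \{\bR , \bC , \bH\}$, the involution is the usual one, the form is
positive definite on $W$, and $q(e) = 1$ for some $e \in W$. We show that
$\bR \subseteq K$.

Suppose the order for the triad $Kh + P$ is complete. By Lemma~\ref{le:ranked}
and Theorem~\ref{the:scalars}, its ranks form the set $q(P) \cup \{\infty\}$ with
the usual order. This set is dense in $[0,\infty]$, because $P$ is closed under
rational multiples. Being complete, it is all of $[0,\infty]$. So
$\bR \subseteq K$.

Suppose instead that $E$ is infinite-dimensional. For subrings of $\bH$ this step
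is known~\cite[Section 1]{Holland}, but we include an argument. Let $0 < \tau < 1$
be real. We construct mutually orthogonal vectors $y_{1} , y_{2} , \ldots$ in $W$
such that $r_{n} = e - y_{1} - \cdots - y_{n}$ is orthogonal to
$y_{1} , \ldots , y_{n}$ and
\[
\sum_{n \ {\rm odd}} q(y_{n}) = \tau , \qquad
\sum_{n \ {\rm even}} q(y_{n}) = 1 - \tau.
\]
Assume that after $n$ steps both partial sums are strictly below their targets.
The two deficits add up to $q(r_{n})$. Choose a non-zero $g \in W$ orthogonal to
$e , y_{1} , \ldots , y_{n}$. For rational $s$, the projection $y$ of $r_{n}$ on
$K(r_{n} + sg)$ satisfies
\[
q(y) = \frac{q(r_{n})^{2}}{q(r_{n}) + s^{2} q(g)}.
\]
These values are dense in the interval from $0$ to $q(r_{n})$. Let $\Delta$ be
the deficit for the parity of $n+1$. Take for $y_{n+1}$ such a projection with
$\Delta/2 < q(y_{n+1}) < \Delta$. The orthogonality conditions are preserved, and
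both deficits tend to $0$.

Let $M = \{y_{1} , y_{3} , \ldots\}^{\perp\perp} \subseteq W$. Write $e = v + w$
with $v \in M$ and $w \in M^{\perp}$. Both vectors are in $W$. We have
$\langle v , y_{n} \rangle = q(y_{n})$ for odd $n$ and
$\langle w , y_{n} \rangle = q(y_{n})$ for even $n$. Bessel's inequality gives
$q(v) \geq \tau$ and $q(w) \geq 1 - \tau$. Since $q(v) + q(w) = 1$, we get
$\tau = q(v) \in K$. Again $\bR \subseteq K$.

In both cases $K$ is a dense real subspace of $D$, so $K = D$. The number $q(h)$
is real and non-zero. It is positive, since otherwise
$q(h + \sqrt{-q(h)} \, e) = 0$. Thus $E$ is an orthomodular inner product space
over $D$. It is complete by the theorem of Amemiya and Araki.
\QED

\subsection{State spaces}
\begin{theorem}
\label{the:main}
Let $X$ be a state space that contains four mutually orthogonal states. The
following are equivalent.
\begin{enumerate}
\item $X$ is isomorphic, with its orthogonality relation, to the space of rays of
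a Hilbert space over $\bR$, $\bC$ or $\bH$.
\item Every $\cC_{h}$ is an L-logic whose order $<_{a}^{+}$ is ranked, dense and
complete for every consistent proposition $a$ that contains three mutually
orthogonal states.
\item Every $\cC_{h}$ is an L-logic whose order $<_{a}^{+}$ is ranked, dense and
complete for every consistent triad $a$.
\end{enumerate}
If $X$ contains infinitely many mutually orthogonal states, Completeness may be
omitted from 2 and 3.
\end{theorem}
\proof
By Theorem~\ref{the:sound}, 1 implies 2. Clearly 2 implies 3. Assume 3. By
Lemmas~\ref{le:om}, \ref{le:cover} and~\ref{le:irred}, the complete atomistic
ortholattice $\cL$ is orthomodular and irreducible and satisfies the covering law.
Its height is at least four. By the coordinatization theorem, $X$ is isomorphic to
the space of rays of an orthomodular space $E$ of dimension at least four.

Fix a state $h$. Every triad that contains $h$ is consistent for $\cC_{h}$, so
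Theorem~\ref{the:one} gives 1. Completeness is used only in that theorem, and only
when $E$ is finite-dimensional.
\QED

The following examples show the roles of the three properties.

\begin{example}
Let any two distinct states of $X$ be orthogonal. Every $\cC_{h}$ has just two
theories. Loop, Rankedness and Completeness hold, and Density fails.
\end{example}

\begin{example}
Let $K$ be the field of real algebraic numbers, and consider $K^{n}$, $n \geq 4$,
with the usual form. The proof of Theorem~\ref{the:sound} gives Loop, Rankedness
and Density, because a rational multiple of an angle with algebraic cosine has
algebraic cosine. So Completeness cannot be omitted in finite dimension.
\end{example}

\begin{example}
Keller's space~\cite{Keller} is an infinite-dimensional orthomodular space with a
positive definite form over a non-Archimedean ordered field. The argument for Loop
in Theorem~\ref{the:sound} applies to it, with squared distances. By
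Theorem~\ref{the:one}, Rankedness fails for every state, in some triad that
contains it.
\end{example}

\subsection{Connection with previous work}
Zierler~\cite{Zierler} approached the classical scalars through probabilities and
topological hypotheses. Sol\`er~\cite{Soler} proved that an orthomodular space with
an infinite orthonormal sequence is a Hilbert space. Her hypothesis has been derived
from symmetry axioms in~\cite{Holland,AS}. The closest result to
Theorem~\ref{the:main} is that of Lindenhovius and
Vetterlein~\cite[Theorem 5.3]{LV}. They also start from a state space, and assume
Sasaki maps, irreducibility, infinite rank and a transitivity property of the
automorphisms. The last paragraph of the proof of Lemma~\ref{le:cover} is a known
argument, found in their Lemma 3.7.

In finite dimension, Vetterlein~\cite{Vet1,Vet2} reached subfields of $\bC$ and of
$\bR$ from symmetry postulates. To exclude infinitesimals he added the absence of
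certain quotients, or the quasiprimitivity of a group of rotations.
Korbel\'a\v{r}, Paseka and Vetterlein~\cite{KPV} ask for an approach that is not
confined to infinite dimension. They single out as a difficult task the search for
reasonable conditions that make the scalars Archimedean. Theorem~\ref{the:scalars}
gives such a condition, with no assumption on automorphisms or on the division ring.

In an orthomodular lattice, $b \in \cC_{h}(a)$ iff
$h \in a^{\perp} \vee (a \cap b)$. Loop for all states therefore amounts to the
equations of Godowski~\cite{God}. Keller's space shows that these equations do not
suffice. Rankedness is a condition of a different kind, since it asserts the
existence of finite chains with no bound on their length.

\section{Open Questions}
Rankedness was assumed under background assumptions. This keeps chains inside
planes, on which Independence depends. Is Rankedness of the single order
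$<_{X}^{+}$ enough in Theorem~\ref{the:one}?

Four orthogonal states are used both for coordinatization and for Independence.
Which state spaces with three, but not four, mutually orthogonal states satisfy
condition 3 of Theorem~\ref{the:main}?

\section{Conclusions and future work}
Loop and ranked orders were introduced to describe reasoning by default. Together
with Density, and Completeness in finite dimension, they single out the Hilbert
spaces among the state spaces with at least four mutually orthogonal states. The
operations $\cC_{h}$ record only what is certain after a measurement. Yet their
preference order turns out to be the order of the transition probabilities, and its
formal properties force the scalars to be $\bR$, $\bC$ or $\bH$. It remains to find
an equally natural property of these operations that selects $\bC$.

\begin{thebibliography}{99}
\bibitem{AS} D.~Aerts and B.~Van Steirteghem. Quantum axiomatics and a theorem of
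M.~P. Sol\`er. {\em Int. J. Theor. Phys.} 39:497--502, 2000.
\bibitem{AA} I.~Amemiya and H.~Araki. A remark on Piron's paper.
{\em Publ. Res. Inst. Math. Sci. Ser. A} 2:423--427, 1966.
\bibitem{BvN} G.~Birkhoff and J.~von Neumann. The logic of quantum mechanics.
{\em Ann. of Math.} 37:823--843, 1936.
\bibitem{Bour} N.~Bourbaki. {\em Commutative Algebra, Chapters 1--7}. Springer, 1989.
\bibitem{CKM} R.~Cooke, M.~Keane and W.~Moran. An elementary proof of Gleason's
theorem. {\em Math. Proc. Cambridge Philos. Soc.} 98:117--128, 1985.
\bibitem{EG} K.~Engesser and D.~M. Gabbay. Quantum logic, Hilbert space, revision
theory. {\em Artificial Intelligence} 136:61--100, 2002.
\bibitem{Fuchs} L.~Fuchs. {\em Partially Ordered Algebraic Systems}. Pergamon, 1963.
\bibitem{God} R.~Godowski. Varieties of orthomodular lattices with a strongly full
set of states. {\em Demonstratio Math.} 14:725--733, 1981.
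\bibitem{Holland} S.~S. Holland, Jr. Orthomodularity in infinite dimensions; a
theorem of M.~Sol\`er. {\em Bull. Amer. Math. Soc.} 32:205--234, 1995.
\bibitem{Keller} H.~A. Keller. Ein nicht-klassischer Hilbertscher Raum.
{\em Math. Z.} 172:41--49, 1980.
\bibitem{KPV} M.~Korbel\'a\v{r}, J.~Paseka and T.~Vetterlein. Characterisation of
quadratic spaces over the Hilbert field by means of the orthogonality relation.
arXiv:2504.19563, 2025.
\bibitem{KLM} S.~Kraus, D.~Lehmann and M.~Magidor. Nonmonotonic reasoning,
preferential models and cumulative logics. {\em Artificial Intelligence}
44:167--207, 1990.
\bibitem{Leh} D.~Lehmann. Connectives in quantum and other cumulative logics.
arXiv:cs/0205079, 2002.
\bibitem{LM} D.~Lehmann and M.~Magidor. What does a conditional knowledge base
entail? {\em Artificial Intelligence} 55:1--60, 1992.
\bibitem{LV} B.~Lindenhovius and T.~Vetterlein. A characterisation of orthomodular
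spaces by Sasaki maps. arXiv:2207.09148, 2022.
\bibitem{MM} F.~Maeda and S.~Maeda. {\em Theory of Symmetric Lattices}. Springer,
1970.
\bibitem{Piron} C.~Piron. {\em Foundations of Quantum Physics}. Benjamin, 1976.
\bibitem{Soler} M.~P. Sol\`er. Characterization of Hilbert spaces by orthomodular
spaces. {\em Comm. Algebra} 23:219--243, 1995.
\bibitem{Vet1} T.~Vetterlein. Orthogonality spaces of finite rank and the complex
Hilbert spaces. {\em Int. J. Geom. Methods Mod. Phys.} 16, 2019.
\bibitem{Vet2} T.~Vetterlein. Transitivity and homogeneity of orthosets and the real
Hilbert spaces. arXiv:2111.01438, 2021.
\bibitem{Zierler} N.~Zierler. Axioms for non-relativistic quantum mechanics.
{\em Pacific J. Math.} 11:1151--1169, 1961.
\end{thebibliography}

\end{document}
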